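\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\id}{\mathrm{Id}}

\title[Convex groups of optimal transport maps]{Classifying convex groups of optimal transport maps and the signal classes they generate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex groups, transport transforms, Brenier maps, spectral calculus, eikonal equation}

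\begin{document}

\begin{abstract}
Groups of optimal transport maps that are closed under convex combinations generate signal classes that the transport transforms (CDT, LOT) render convex. Aldroubi, Li and Rohde asked what these convex groups are, on the line and in higher dimensions, and what the resulting convex classes look like. We answer these questions for closed groups, with no smoothness assumption. On the line we give a complete list. In every dimension we prove that a closed convex group is a countable product of primitive groups of eight types: five groups of homeomorphisms of an interval, and three groups of translations and scalings. The product acts on $\R^d$ by a formula modeled on the functional calculus of symmetric matrices, and the actions that occur correspond exactly to the solutions of one eikonal identity. As a consequence, the closure of each transformed class is an orthogonal product of rescaled copies of explicit convex sets that do not depend on the template or on the dimension.
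\end{abstract}

\maketitle

\section{Introduction}

The Cumulative Distribution Transform (CDT) \cite{park} and the Linear Optimal Transport (LOT) transform \cite{wang} represent a probability density $p$ on $\R^d$ by the optimal transport map $\widehat p$ from a fixed reference $r$ to $p$. Their usefulness comes largely from convexity. A class of signals obtained by deforming a template is usually a complicated set, but its transform can be convex, and estimation and classification can then be done by linear methods \cite{survey,rubaiyat}.

Aldroubi, Li and Rohde \cite{ALR} isolated the algebraic structure behind this effect. Suppose that the deformations are optimal transport maps and form a \emph{convex group} $\cH$, that is, a set closed under composition, inversion and convex combinations. The group law partitions the signals into classes. If deforming a signal amounts to composing its transform with the inverse deformation (the \emph{composition property}), each class becomes a convex tile in the transform domain. The reach of the method therefore depends on which convex groups exist. This paper determines their structure.

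\subsection{An overview of earlier work}

On the line the composition property always holds. The convex groups exhibited in \cite{ALR} are the full diffeomorphism group, groups of affine maps, and groups that fix a set pointwise. For $d\ge2$, it is proved there that only translations and isotropic scalings have the composition property for every template; see also \cite{MC}. For a restricted set of templates, \cite{ALR} constructs a larger planar group, which acts separately on two orthogonal coordinates. Section 5.2 of \cite{ALR} then poses the following problems.
\begin{enumerate}[(Q1)]
\item Characterize the convex groups on the line.
\item Describe the geometry of the convex tiles.
\item Find further convex groups in the plane, and determine the convex groups in higher dimensions.
\end{enumerate}

Khurana, Kannan, Cloninger and Moosm\"uller \cite{KKCM} studied coordinatewise maps in any dimension. They characterized the maps with the composition property under the assumption that the Jacobian of $\widehat p$ has a constant eigenbasis. Convex groups are also \emph{compatible families} in the sense of Boissard, Le Gouic and Loubes \cite{BLL}, which are used for barycenters and for variational inference \cite{JCP}. The examples in those works are assembled from one-dimensional maps, radial maps, commuting linear maps and translations. We know of no previous classification, even for $d=1$.

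\subsection{Contributions}

We work with groups of homeomorphisms that are closed under locally uniform limits. This includes the closures of all the convex groups of diffeomorphisms in \cite{ALR}. Taking the closure changes neither the action on finite sets (Lemma \ref{lem:basic}) nor the $L^2$ closure of a tile.

\subsubsection{Convex groups in one dimension}
Theorem \ref{thm:line} lists all closed convex groups on the line, which answers (Q1). Beyond the known examples there are exactly three new phenomena: periodicity, discrete scale invariance, and the repetition of one deformation on several intervals.

\subsubsection{Convex groups in multi-dimensions}
Theorem \ref{thm:spectral} shows that every closed convex group on $\R^d$ is a full direct product of groups from Table \ref{tab}. Each infinite-dimensional factor consists of homeomorphisms $\gamma$ of an interval, and acts by
\[
x\longmapsto x+\sum_i\big(\gamma(\lambda_i(x))-\lambda_i(x)\big)\,e_i(x)
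\]
with at most $d$ orthogonal vectors $e_i(x)$. Theorem \ref{thm:trace} is the corresponding necessary and sufficient condition: closed convex groups are exactly the groups defined by linear maps $\tau$ that satisfy $|\nabla\tau F|^2=\tau(|\nabla F|^2)$. This is our answer to (Q3). For $d\geq2$ the solutions depend on functional parameters, since every convex body and every smooth closed hypersurface gives one. Corollary \ref{cor:local} gives their local normal form.

\subsubsection{Practical implications}
Theorem \ref{thm:tiles} answers (Q2) in every dimension. The closure of a tile is an orthogonal product of lines, half-lines and sets of monotone functions of one variable. Finding the nearest point of a class therefore splits into finite-dimensional least squares problems and one-dimensional monotone regressions. The same results mark the limit of the method: apart from translations and scalings, the free parameters of a convex group are always functions of a single variable.

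\subsection{Paper organization}
Section \ref{sec:prelim} fixes notation and defines the primitive groups. Section \ref{sec:line} treats the line and Section \ref{sec:multi} treats $\R^d$. In both, statements and examples precede the proofs. Section \ref{sec:end} contains a summary and open questions.

\section{Preliminaries, notation and model assumptions}\label{sec:prelim}

\subsection{Convex groups}
Let $\cG_d$ be the set of homeomorphisms of $\R^d$ that are gradients of convex functions. These are the gradients of the $C^1$, strictly convex, superlinear functions \cite[Theorem 26.6]{Rock}, so $\cG_d$ is convex. The set $\cG_1$ consists of all increasing homeomorphisms of $\R$.

A \emph{convex group} is a convex subset $\cH\subset\cG_d$ that is a group under composition. Closures are taken in $\cG_d$ for locally uniform convergence. Composition and inversion of homeomorphisms of $\R^d$ are continuous in this topology, so $\overline\cH$ is again a convex group. A map between convex sets is called \emph{affine} if it preserves convex combinations.

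\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item If a group acts transitively by homeomorphisms on a convex set $O\subset\R^n$, then $O$ is open in its affine hull, and no proper convex subset of $O$ is dense in $O$.
\item Let $\cH$ be a convex group. A map $g\in\cG_d$ lies in $\overline\cH$ if and only if on each finite set it agrees with some element of $\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Some point of $O$ is relatively interior, hence every point is, by invariance of domain. The second claim holds because a convex set and its closure have the same relative interior.

(ii) For necessity, apply (i) to the $\overline\cH$-orbit of a finite tuple of points. For sufficiency, let $h_n\in\cH$ agree with $g$ on the first $n$ points of a dense sequence. If $h$ is monotone and the convex hull of $z_1,\dots,z_m$ contains $\{|z|\le R+1\}$, then
\begin{equation}\label{eq:bound}
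|h(x)|\le\max_i h(x)\cdot(z_i-x)\le\max_i h(z_i)\cdot(z_i-x)\qquad(|x|\le R).
\end{equation}
So the $h_n$ are locally uniformly bounded. If $x_n\to x$ and $y$ is a limit point of $h_n(x_n)$, then $(y-g(z))\cdot(x-z)\ge0$ for all $z$. Letting $z\to x$ along rays gives $y=g(x)$. Thus $h_n\to g$ locally uniformly.
\end{proof}

\subsection{Transforms and generative models}
Signals are compactly supported probability densities on $\R^d$, and the reference $r$ is a fixed signal. The transform of a compactly supported probability measure is the gradient of a convex function that pushes $r\,dx$ to it. It exists and is unique $r$-a.e.\ \cite{Brenier}. For $h\in\cG_d$, let $p_h$ be the push-forward of $p\,dx$ by $h^{-1}$. If $h$ is a diffeomorphism, $p_h$ has density $|\det Dh|\,p\circ h$. The transformed class, or \emph{tile}, is $\widehat\cS_{p,\cH}=\{\widehat{p_h}:h\in\cH\}\subset L^2(r\,dx;\R^d)$. The composition property is
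\begin{equation}\label{eq:comp}
\widehat{p_h}=h^{-1}\circ\widehat p\qquad\text{for all }h\in\cH.
\end{equation}
It holds for all $p$ if $d=1$. In any dimension it holds if $p=r_g$ with $g$ in a group $\cH'$ such that $\cH\subset\cH'\subset\cG_d$.

\subsection{Primitive groups}
The \emph{primitive groups} are listed in Table \ref{tab}. There $q>1$ and $k\ge1$ are fixed, while $a>0$ and $b\in\R^k$ vary. The last column is used only in Section \ref{sec:multi}.

\begin{table}[ht]
\caption{The eight types of primitive groups}\label{tab}
\small
\begin{tabular}{llll}
\hline
Kind & Space & Maps $\gamma$ & Smooth potentials $F$\\ \hline
flexible & $(0,1)$, $(0,\infty)$ or $\R$ & all increasing homeomorphisms & $F'$ compactly supported\\
flexible & $\R$ & those with $\gamma(t+1)=\gamma(t)+1$ & $F'(t+1)=F'(t)$\\
flexible & $(0,\infty)$ & those with $\gamma(qt)=q\gamma(t)$ & $F(qt)=q^2F(t)$\\
rigid & $(0,\infty)$ & $t\mapsto at$ & $c_2t^2$\\
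rigid & $\R^k$ & $y\mapsto y+b$ & $c_1\cdot y+c_0$\\
rigid & $\R^k$ & $y\mapsto ay+b$ & $c_2|y|^2+c_1\cdot y+c_0$\\ \hline
\end{tabular}
\end{table}

A flexible group consists of all increasing homeomorphisms that commute with a group $\Lambda$, which is trivial or is generated by $t\mapsto t+1$ or by $t\mapsto qt$. We write the elements of any rigid group as pairs $(a,b)$, with $a=1$ or $b=0$ where appropriate.

A \emph{model group} is a full direct product $\Gamma=\prod_j\Gamma_j$ of at most countably many primitive groups. We denote the space of $\Gamma_j$ by $\Sigma_j$, and its group $\Lambda$ by $\Lambda_j$. The group $\Gamma$ acts on the disjoint union $\Sigma=\bigsqcup_j\Sigma_j$, and convex combinations in $\Gamma$ are taken pointwise.

\section{CDT and convex groups in one dimension}\label{sec:line}

A \emph{gap} of a closed set $C\subset\R$ is a component of $\R\setminus C$.

\begin{theorem}\label{thm:line}
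The closed convex groups in $\cG_1$ are exactly the following.
\begin{enumerate}[(a)]
\item Groups with no common fixed point: the translations, the increasing affine maps, the groups $\{h\in\cG_1:h(x+T)\equiv h(x)+T\}$ with $T>0$, and $\cG_1$.
\item Groups with a nonempty closed set $C$ of common fixed points, built as follows. Partition the gaps of $C$ into families, none containing both bounded and unbounded gaps. To each family $j$ attach a primitive group $\Gamma_j$, with $\Sigma_j=(0,1)$ for bounded gaps and $\Sigma_j=(0,\infty)$ for unbounded gaps. For each gap $I$ in family $j$ choose an affine bijection $\alpha_I:I\to\Sigma_j$, of either orientation. The group consists of the maps
\[
h|_C=\id,\qquad h|_I=\alpha_I^{-1}\circ\gamma_j\circ\alpha_I\quad(I\text{ in family }j),
\]
where the $\gamma_j\in\Gamma_j$ are arbitrary.
\end{enumerate}
\end{theorem}

The theorem rests on an independence principle, which we state for any $d$ because Section \ref{sec:multi} needs it. A \emph{line action} of $\cH$ is a transitive action $\rho$ on an open interval by increasing homeomorphisms such that $h\mapsto\rho(h)$ is affine. It is \emph{rigid} if every $\rho(h)$ is an affine function, and \emph{flexible} otherwise.

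\begin{proposition}\label{prop:indep}
Let $\cR$ be a set of line actions of a convex group $\cH\subset\cG_d$. There are a product $\Gamma=\prod_j\Gamma_j$ of primitive groups and an affine homomorphism $\pi:\cH\to\Gamma$ with the properties below. In this statement we allow uncountably many factors, and rigid factors on $\R^N$ for an arbitrary set $N$.
\begin{enumerate}[(i)]
\item Each $\rho\in\cR$ equals $\tilde\rho\circ\pi$, where $\tilde\rho$ is a line action of $\Gamma$ that depends on one factor $\Gamma_j$. If $\rho$ is flexible, so is $\Gamma_j$, and $\tilde\rho(\gamma)=\alpha^{-1}\circ\gamma_j\circ\alpha$ for a fixed affine bijection $\alpha$. If $\rho$ is rigid, so is $\Gamma_j$, and $\tilde\rho(a,b)$ is an affine function of slope $a$.
\item If $\tilde\rho(\gamma)=\id$ for all $\rho\in\cR$, then $\gamma=\id$.
\item For $\gamma\in\Gamma$ and finitely many pairs $(\rho_i,t_i)$ with $\rho_i\in\cR$, there is $h\in\cH$ such that $\rho_i(h)t_i=\tilde\rho_i(\gamma)t_i$ for all $i$.
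\end{enumerate}
\end{proposition}

\subsection{Examples of convex groups on the line}

\begin{example}
The pointwise stabilizers of \cite{ALR} correspond to case (b) with every gap in its own family and with full homeomorphism groups. The following groups are not of that kind.
\begin{enumerate}
\item The maps $x+f(x)$ in $\cG_1$ with $f$ of period $T$, which model periodic timing errors.
\item The odd maps. Here $C=\{0\}$ and the two gaps form one family.
\item The maps with $h(-2x)=-2h(x)$. The data are the same, except that $\Gamma_j$ is the flexible group with $q=4$.
\item The maps that fix a Cantor set $C$ and its two unbounded gaps pointwise, and apply rescaled copies of a single homeomorphism of $(0,1)$ to all bounded gaps.
\end{enumerate}
\end{example}

\subsection{Proofs of Section \ref{sec:line}}

\subsubsection{Proof of Proposition \ref{prop:indep}}
The first step uses the finite difference argument from the theory of ridge functions \cite{Pinkus}.

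\begin{lemma}\label{lem:ridge}
Let $\rho_1,\dots,\rho_n$ be line actions on $I_1,\dots,I_n$, and let $t_i\in I_i$. Suppose that $\sum_ic_i(\rho_i(h)t_i-t_i)=0$ for all $h\in\cH$, where $c_1\ne0$ and $\rho_1$ is flexible. Then for some $i\ne1$ there is an affine bijection $\alpha:I_1\to I_i$ with $\alpha(t_1)=t_i$ and $\alpha\circ\rho_1(h)=\rho_i(h)\circ\alpha$ for all $h$.
\end{lemma}

\begin{proof}
The orbit $O\subset\R^n$ of $(t_1,\dots,t_n)$ is convex, so it is relatively open by Lemma \ref{lem:basic}. It projects onto each $I_i$. Let $E$ be its direction space, and let $\ell_i\neq0$ be the restriction to $E$ of the $i$th coordinate. If some $\ell_i$ with $i\ne1$ is proportional to $\ell_1$, then $s_i=\alpha(s_1)$ for all $s\in O$, with $\alpha$ an affine bijection. The invariance of $O$ then gives the conclusion.

Otherwise choose $v_i\in E$ with $\ell_i(v_i)=0$ and $\ell_1(v_i)=1$, for $i=2,\dots,n$. (We have $n\geq2$ because $\ell_1\neq0$.) For each $h$, the function $s\mapsto\sum_ic_i\rho_i(h)s_i$ is constant on $O$. Apply to it the difference operators with steps $\varepsilon v_2,\dots,\varepsilon v_n$. This removes every term but the first. Hence, near each point of $I_1$, the $(n-1)$st difference of $\rho_1(h)$ with step $\varepsilon$ vanishes for all small $\varepsilon$. Its $(n-1)$st distributional derivative is therefore zero, and $\rho_1(h)$ is a polynomial. So is its inverse $\rho_1(h^{-1})$. Thus every $\rho_1(h)$ has degree one, a contradiction.
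\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
\emph{Flexible factors.} Sort the flexible actions in $\cR$ into classes under conjugation by affine bijections. Represent class $j$ by an action $\rho_j$ on $\Sigma_j=(0,1)$, $(0,\infty)$ or $\R$. Let $\Lambda_j$ be the group of affine bijections of $\Sigma_j$ that commute with $\rho_j(\cH)$. The fixed set of an element of $\Lambda_j$ is invariant under $\rho_j(\cH)$, so by transitivity $\Lambda_j$ acts freely. In the three cases, $\Lambda_j$ is therefore trivial, a closed group of dilations, or a closed group of translations. It cannot contain all dilations or all translations, since $\rho_j$ would then be rigid. So it is trivial or infinite cyclic. After rescaling, the increasing homeomorphisms that commute with $\Lambda_j$ form a flexible primitive group $\Gamma_j$. Put $\pi_j=\rho_j$, and define $\tilde\rho$ by conjugation for each $\rho$ in the class.

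\emph{Rigid factors.} A rigid action has a slope $a:\cH\to(0,\infty)$, which is an affine homomorphism. For each slope that occurs, let $B_a$ be the span of the functions $h\mapsto\rho(h)t-t$, where $\rho\in\cR$ is rigid with slope $a$ and $t$ is in its interval. Then $a-1\in B_a$, and each $\beta\in B_a$ is affine and satisfies
\begin{equation}\label{eq:cocycle}
\beta(gh)=a(g)\beta(h)+\beta(g).
\end{equation}
The spaces $B_a$ are linearly independent. Indeed, if $\sum_a\beta_a=0$ with $\beta_a\in B_a$, then \eqref{eq:cocycle} gives $\sum_aa(g)\beta_a(h)=0$ for all $g,h$, and distinct characters of a group are linearly independent.

Choose $(b_i)_{i\in N}$ which together with $a-1$ form a basis of $B_a$, omitting $a-1$ if it is zero. By \eqref{eq:cocycle}, $\pi_a(h)=(a(h),(b_i(h))_i)$ is a homomorphism into a rigid group $\Gamma_a$ with exactly these free coordinates. Each $\gamma_a=(a',b')\in\Gamma_a$ defines a linear functional on $B_a$, with values $a'-1$ and $b'_i$ on the basis. Define $\tilde\rho(\gamma)t-t$ to be the value of this functional on $h\mapsto\rho(h)t-t$. This gives an action on $\R$ by affine functions of slope $a'$. Once (iii) is proved, it follows that this action preserves the interval of $\rho$. Properties (i) and (ii) then hold by construction.

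\emph{Interpolation.} Select finitely many flexible factors, and a number $n_j$ for each. Select also finitely many rigid factors, keep finitely many coordinates $b_i$ in each, and let $G$ be the product of the resulting quotient groups. Let $Z$ be the set of pairs $(\mathbf t,g)$, where $g\in G$ and $\mathbf t$ lists, for each selected $j$, $n_j$ points of $\Sigma_j$ in distinct $\Lambda_j$-orbits. This is an open subset of a Euclidean space. The group $\Gamma$ acts on $Z$, by left multiplication in the variable $g$, and $\gamma\mapsto\gamma z$ is affine. So $\Gamma$-orbits and $\cH$-orbits are convex.

We claim that for every $z\in Z$ the coordinates of $\pi(h)z-z$ are linearly independent functions of $h$. Any linear relation between them can be written in the form considered in Lemma \ref{lem:ridge}. That lemma shows that the flexible coordinates have coefficient zero, since the points of $\mathbf t$ lie in different factors or in different $\Lambda_j$-orbits. The coordinates from a rigid component $(a',b')$ of $g$ are $(a(h)-1)a'$, if $a\not\equiv1$, and $(a(h)-1)b_i'+b_i(h)$. These are independent in $B_a$, and the spaces $B_a$ are independent. This proves the claim.

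Every $\cH$-orbit in $Z$ therefore has full dimension, and it is open by Lemma \ref{lem:basic}. A $\Gamma$-orbit is connected and is a disjoint union of $\cH$-orbits, so it is a single $\cH$-orbit. The finitely many values in (iii) are determined by $\gamma z$ for a suitable $Z$ and $z=(\mathbf t,\id)$. This proves (iii).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:line}}
The listed sets are closed convex groups. Conversely, let $\cH$ be a closed convex group with fixed set $C$. By Lemma \ref{lem:basic} its orbits are points or open intervals, so the nontrivial orbits are the gaps of $C$. Apply Proposition \ref{prop:indep} to the actions $\rho_I$ on the gaps. For $\gamma\in\Gamma$, let $\Phi_\gamma$ equal $\id$ on $C$ and $\tilde\rho_I(\gamma)$ on each gap $I$. This is an increasing bijection of $\R$. It lies in $\cH$ by (iii) and Lemma \ref{lem:basic}. Since $\Phi_{\pi(h)}=h$, we have $\cH=\{\Phi_\gamma:\gamma\in\Gamma\}$.

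Suppose $C\ne\emptyset$, and put two gaps in one family if they belong to the same factor. A rigid action cannot be transitive on a bounded interval, and on a half-line it consists of dilations about the endpoint. By (i) and (ii), every rigid factor is thus the dilation group of $(0,\infty)$. This gives (b).

Suppose $C=\emptyset$. If the action on $\R$ is flexible, we get the last two groups in (a). If it is rigid, view $\cH$ as a convex set of pairs $(a,b)$. It is not contained in a line $b=c(1-a)$, because $c$ would be fixed. If it lies in the line $a=1$, it is the translation group, by transitivity. Otherwise it has interior points, so it is an open subgroup of the connected group of increasing affine maps, and equals that group. \qed

\section{LOT and convex groups in multi-dimensions}\label{sec:multi}

In this section $d\ge1$ is arbitrary, and $P_K$ denotes the nearest-point projection onto a nonempty closed convex set $K$.

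\begin{theorem}[Spectral form]\label{thm:spectral}
Let $\cH\subset\cG_d$ be a closed convex group. There are a model group $\Gamma=\prod_j\Gamma_j$ and an affine group isomorphism $\gamma\mapsto\Phi_\gamma$ from $\Gamma$ onto $\cH$ of the form
\[
\Phi_\gamma(x)=x+\sum_jv_j(\gamma_j,x).
\]
For each $x\in\R^d$, the spaces $E_j(x)=\operatorname{span}\{v_j(\gamma_j,x):\gamma_j\in\Gamma_j\}$ are mutually orthogonal. The terms are as follows.
\begin{enumerate}[(a)]
\item If $\Gamma_j$ is flexible, there are points $\lambda_1,\dots,\lambda_n\in\Sigma_j$ in distinct $\Lambda_j$-orbits and nonzero orthogonal vectors $e_1,\dots,e_n$, with $n\geq0$, all depending only on $j$ and $x$, such that
\[
v_j(\gamma_j,x)=\sum_{i=1}^n\big(\gamma_j(\lambda_i)-\lambda_i\big)e_i .
\]
At $\Phi_\gamma(x)$ one may take the points $\gamma_j(\lambda_i)$ and the same vectors $e_i$.
\item If $\Gamma_j$ is rigid, its space of translations can be identified with a subspace $L_j\subset\R^d$, and there is a closed convex set $K_j$, contained in a translate of $L_j^\perp$, such that
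\[
v_j((a,b),x)=(a-1)(x-P_{K_j}x)+b .
\]
\end{enumerate}
\end{theorem}

We call the points $\lambda_i$, taken modulo $\Lambda_j$, the \emph{spectrum} of $x$ in $\Sigma_j$. We next determine which spectral data define a convex group. Let $\cD_j$ be the space of potentials of $\Gamma_j$ in Table \ref{tab}. Let $\cD=\bigoplus_j\cD_j$, viewed as a space of functions on $\Sigma$ that vanish on all but finitely many $\Sigma_j$. If $F,G\in\cD$, then $\nabla F\cdot\nabla G\in\cD$.

\begin{definition}
A \emph{trace} of $\Gamma$ on $\R^d$ is a linear map $\tau:\cD\to C^1(\R^d)$ such that
\begin{equation}\label{eq:eik}
|\nabla\tau F|^2=\tau\big(|\nabla F|^2\big)\qquad\text{for all }F\in\cD.
\end{equation}
It is \emph{faithful} if $\tau F$ is constant only when $\nabla F=0$.
\end{definition}

\begin{theorem}[Characterization]\label{thm:trace}
\begin{enumerate}[(a)]
\item Let $\tau$ be a faithful trace of a model group $\Gamma$. The rule
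\[
\Phi_{\id+\nabla F}=\id+\nabla\tau F\qquad(F\in\cD,\ \id+\nabla F\in\Gamma)
\]
has a unique extension to $\Gamma$ such that each $\Phi_\gamma(x)$ depends only on the values of $\gamma$ on a finite set $\Sigma_x\subset\Sigma$. It is an affine isomorphism of $\Gamma$ onto a closed convex group $\cH_\tau\subset\cG_d$.
\item Every closed convex group in $\cG_d$ is of the form $\cH_\tau$.
\end{enumerate}
\end{theorem}

Thus the first order identity \eqref{eq:eik} by itself forces the maps to be invertible, optimal and closed under composition. Spaces of functions closed under $\nabla F\cdot\nabla G$ also occur in the theory of equidistant foliations; see \cite{MR}.

\begin{corollary}\label{cor:local}
Let $\cH\subset\cG_d$ be a convex group, closed or not.
\begin{enumerate}[(a)]
\item Each point of a dense open subset of $\R^d$ has a neighborhood carrying $C^{1,1}$ functions $s_1,\dots,s_n$, $0\le n\le d$, with orthonormal gradients, on which every $h\in\cH$ has the form
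\[
h=\id+\sum_{i=1}^n\big(h_i(s_i)-s_i\big)\nabla s_i
\]
with increasing functions $h_i$ of one variable.
\item If $\cH$ is transitive on $\R^d$, for instance if it contains all translations, then $\cH$ acts coordinatewise in a fixed orthonormal basis.
\end{enumerate}
\end{corollary}

By (b), the closure of the planar group of \cite{ALR} contains, up to rotation, every transitive convex group in $\cG_2$. Likewise, the constant eigenbasis assumed in \cite{KKCM} is automatic for transitive convex groups.

To describe the tiles, attach to each flexible primitive group on an interval $I$ the closed convex set $Q$ of nondecreasing functions $g\in L^2(0,1)$ with values in $\overline I$. In the periodic case require also $g(1^-)\le g(0^+)+1$, and in the scale invariant case require $g(1^-)\le q\,g(0^+)$. When $\Lambda$ is trivial, $Q$ is the set of quantile functions, that is, the quadratic Wasserstein space of $\overline I$.

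\begin{theorem}[Geometry of the tiles]\label{thm:tiles}
Let $\cH\subset\cG_d$ be a convex group and let the signal $p$ satisfy \eqref{eq:comp}. The $L^2$ closure of $\widehat\cS_{p,\cH}$ is affinely isometric to an $\ell^2$ product with one factor for each primitive factor $\Gamma_j$ of $\overline\cH$. For rigid $\Gamma_j$ the factor is a point, a Euclidean space or a closed half-space. For flexible $\Gamma_j$ it is a point or a rescaled copy of the corresponding set $Q$.
\end{theorem}

\subsection{Examples of convex groups in \texorpdfstring{$\R^d$}{Rd}}

\begin{example}
In each case \eqref{eq:eik} is checked by differentiation.
\begin{enumerate}
\item The trace $\tau(F_1,\dots,F_d)(x)=\sum_iF_i(x_i)$ gives the coordinatewise group.
\item Let $K\ne\R^d$ be a nonempty closed convex set and $\Sigma=(0,\infty)$, with $\Lambda$ trivial. The trace $\tau F=F(\operatorname{dist}(\cdot,K))$ gives maps that move points along the outer normals of $K$. If $K$ is a point, these are the radial maps.
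\item Let $s$ be the signed distance to the boundary of a smooth bounded domain, not necessarily convex, and let $\ell>0$ be small. Let $\lambda$ be $\frac12+s/\ell$ truncated to $[0,1]$. Then $\tau F=\ell^2F(\lambda)$ is a trace with $\Sigma=(0,1)$. Its group thickens and thins the domain inside a band around the boundary. It has a dense convex subgroup of $C^\infty$ diffeomorphisms.
\item On symmetric matrices with the Frobenius norm, $\tau F(X)=\operatorname{tr}F(X)$ has gradient $F'(X)$ \cite{Lewis}. It is a trace of $\cG_1$, and $\Phi_\gamma(X)=\gamma(X)$. This example explains our terminology.
\end{enumerate}
\end{example}

\begin{example}
If a nonempty closed convex set $C$ is invariant under $\cH_\tau$, then $F\mapsto(\tau F)\circ P_C$ is again a trace. To see this, let $z=P_Cx$ and $w=\nabla\tau F(z)$. For small $|\varepsilon|$ we have $z+\varepsilon w\in C$. Hence $w\perp x-z$ and $P_C(x+\varepsilon w)=z+\varepsilon w$. As $DP_C$ is symmetric a.e., the gradient of $(\tau F)\circ P_C$ is $(\nabla\tau F)\circ P_C$ a.e., and so everywhere by continuity.

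For instance, take $\Gamma=\cG_1$ and $\tau F(x)=\sum_iF(x_i)$. Let $C$ be the cone of vectors that are nondecreasing for a given partial order on $\{1,\dots,d\}$, so that $P_C$ is isotonic regression. Then the maps $x\mapsto x-P_Cx+\gamma(P_Cx)$, with $\gamma\in\cG_1$ applied to each entry, form a closed convex group of optimal transport maps.
\end{example}

\subsection{Proofs of Section \ref{sec:multi}}

\subsubsection{Proof of Theorem \ref{thm:spectral}}
It is known that the Jacobians of compatible maps commute at each point \cite{ALR,KKCM}. The next lemma shows that in a convex group they also commute at \emph{different} points of an orbit.

\begin{lemma}\label{lem:split}
Let $O\subset\R^d$ be an orbit of a convex group $\cH$. There are orthonormal affine coordinates $s_1,\dots,s_m$ on $O$ and line actions $\rho_1,\dots,\rho_m$ such that $h(s)=(\rho_1(h)s_1,\dots,\rho_m(h)s_m)$ for all $h\in\cH$ and $s\in O$.
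\end{lemma}

\begin{proof}
An element of $\cG_d$ is bi-Lipschitz exactly when it is Lipschitz and its Jacobian is bounded below by a positive multiple of the identity a.e. So the bi-Lipschitz elements of $\cH$ form a convex subgroup $\cH_0$. It is dense, because for $h\in\cH$ the regularizations of Moreau--Yosida type
\[
\varepsilon\,\id+(1-\varepsilon)\big(\varepsilon\,\id+(1-\varepsilon)h^{-1}\big)^{-1}
\]
lie in $\cH_0$ and tend to $h$ as $\varepsilon\downarrow0$. By Lemma \ref{lem:basic}, $O$ is relatively open and $\cH_0$ is transitive on it. After a translation, $O$ is open in a linear subspace $E$ of dimension $m$, and we may assume $m\geq1$. If $h=\nabla\phi\in\cH$, then $h|_O$ takes values in $E$, so it is the gradient of $\phi|_O$. From now on, derivatives and null sets refer to $E$.

For $h\in\cH_0$, the matrix $Dh$ exists and is symmetric and invertible a.e.\ in $O$. The chain rule holds a.e., since bi-Lipschitz maps preserve null sets. For $g,h\in\cH_0$, the matrix $Dg(x)Dh(x)^{-1}=D(gh^{-1})(hx)$ is symmetric, so $Dg(x)$ and $Dh(x)$ commute a.e. Since $Dg(kx)=D(gk)(x)Dk(x)^{-1}$, we get, for all $g,h,k\in\cH_0$,
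\begin{equation}\label{eq:commute}
[Dg(kx),Dh(x)]=0\qquad\text{for a.e. }x\in O.
\end{equation}

Fix $x_0,y_0\in O$. Choose $k_0,\dots,k_m\in\cH_0$ so that the points $k_ix_0$ are the vertices of a simplex with $y_0$ in its interior. For $\theta$ in the standard simplex, $k_\theta=\sum_i\theta_ik_i$ lies in $\cH_0$. For $x$ near $x_0$, the map $\theta\mapsto k_\theta x$ is an affine bijection onto a simplex that contains a fixed neighborhood of $y_0$. By \eqref{eq:commute} for $k=k_\theta$ and Fubini's theorem, $[Dg(y),Dh(x)]=0$ for a.e.\ $(x,y)$ near $(x_0,y_0)$, and hence for a.e.\ $(x,y)\in O\times O$.

The averages over balls of the matrices $Dh$, $h\in\cH_0$, are thus commuting symmetric matrices. Choose an orthonormal basis that diagonalizes them all. By Lebesgue differentiation, every $Dh$ is diagonal a.e. The slices $O\cap\{s_i=t\}$ are connected, so the $i$th component of $h$ is a function $\rho_i(h)$ of $s_i$ alone. By density this holds for all $h\in\cH$. The maps $\rho_i(h)$ are continuous and nondecreasing on the open interval $s_i(O)$, and $\rho_i$ is a transitive action that is affine in $h$. So it is a line action.
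\end{proof}

The second lemma uses Minty's criterion for maximal monotonicity \cite{Minty}.

\begin{lemma}\label{lem:minty}
Let a product $\Gamma$ as in Proposition \ref{prop:indep} act on the set $\R^d$ by cyclically monotone maps $\Phi_\gamma$, with $\gamma\mapsto\Phi_\gamma$ affine. Then $\Phi_\gamma\in\cG_d$ for all $\gamma$.
\end{lemma}

\begin{proof}
There is a convex $\phi$ with $\Phi_\gamma(x)\in\partial\phi(x)$ for all $x$ \cite[Theorem 24.8]{Rock}. Let $y\in\partial\phi(x)$. The map $\frac12(\id+\Phi_\gamma)=\Phi_{(\id+\gamma)/2}$ is onto, so $z+\Phi_\gamma(z)=x+y$ for some $z$. Then $0\le(y-\Phi_\gamma(z))\cdot(x-z)=-|x-z|^2$, and so $y=\Phi_\gamma(x)$. Thus $\partial\phi$ is single-valued everywhere, $\phi$ is $C^1$, and $\Phi_\gamma=\nabla\phi$ is continuous. The same applies to its inverse $\Phi_{\gamma^{-1}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
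Fix coordinates as in Lemma \ref{lem:split} on every orbit, and apply Proposition \ref{prop:indep} to the set of all the resulting line actions. For $\gamma\in\Gamma$, define $\Phi_\gamma(s)=(\tilde\rho_i(\gamma)s_i)_i$ on each orbit. By property (iii), $\Phi_\gamma$ agrees with an element of $\cH$ on each finite subset of $\R^d$. So it preserves every orbit and is cyclically monotone. It follows that $\Phi$ is an action of $\Gamma$, and it is affine in $\gamma$. By Lemmas \ref{lem:minty} and \ref{lem:basic}, $\Phi_\gamma\in\cH$. The map $\Phi$ is injective by (ii), and it is onto $\cH$ because $\Phi_{\pi(h)}=h$.

Each coordinate direction of the orbit of $x$ belongs to a single factor. Grouping the directions by factor gives the terms $v_j$ and the orthogonality of the $E_j(x)$. In particular, at most $d$ factors move any given point. Each factor moves every point of some nonempty open set, and hence a rational point. So there are at most countably many factors.

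(a) Consider a coordinate $s$, with unit vector $u$, on which $\gamma$ acts by $\alpha^{-1}\circ\gamma_j\circ\alpha$. Its contribution to $v_j$ is $(\gamma_j(\lambda)-\lambda)u/\alpha'$, where $\lambda=\alpha(s)$. The map $\Phi_\gamma$ replaces $\lambda$ by $\gamma_j(\lambda)$. If two points lie in one $\Lambda_j$-orbit, their displacements under $\gamma_j$ have a fixed nonzero ratio. Merging the corresponding contributions gives (a).

(b) Since $\Phi$ is affine, $v_j((a,b),\cdot)=(a-1)w+w_b$, where $w$ and $w_b$ are continuous gradient fields and $w_b$ is linear in $b$. The map $\id+\theta w_b$ is monotone for every real $\theta$. So the potential of $w_b$ is both convex and concave, and $w_b$ is constant. By injectivity, $b\mapsto w_b$ identifies the space of translations with a subspace $L\subset\R^d$. In particular that space is finite-dimensional, and $\Gamma$ is a model group. If $\Gamma_j$ has no scalings, take $K_j=\{0\}$.

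Otherwise put $P=\id-w$. Letting $a\to0$ and $a\to\infty$ shows that $P$ and $w$ are monotone. So $K=\{w=0\}$ is the set of minimizers of a convex function, and it is closed and convex. The relation $(2,0)(a,b)=(2a,2b)$ gives
\[
w\big(Px+aw(x)+b\big)=aw(x)+b\qquad(a>0,\ b\in L),
\]
and by continuity also for $a=0$. Hence $Px\in K$ and $P(Px+aw(x)+b)=Px$. For $z\in K$ we have $Pz=z$, so the monotonicity of $P$ gives
\[
(Px-z)\cdot\big(Px-z+aw(x)+b\big)\ge0\qquad(a\ge0,\ b\in L).
\]
Therefore $(Px-z)\cdot(x-Px)\ge0$ and $Px-z\perp L$. The first statement says that $P=P_K$, and the second that $K$ lies in a translate of $L^\perp$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:trace}}
Write $\cV_j=\{\nabla F:F\in\cD_j\}$ and $\cV=\bigoplus_j\cV_j$. Let $\Gamma^\infty$ be the set of diffeomorphisms in $\Gamma$ of the form $\id+f$ with $f\in\cV$. The following facts can be read from Table \ref{tab}.
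\begin{itemize}
\item $\Gamma^\infty$ is a convex subgroup, and composition on the right with its elements preserves $\cD$ and $\cV$.
\item If $\gamma\in\Gamma^\infty$ and $f\in\cV$, then $\gamma+\varepsilon f\in\Gamma^\infty$ for small $|\varepsilon|$.
\item On any finite set, each element of $\Gamma$ agrees with an element of $\Gamma^\infty$.
\item For flexible $j$, $\cV_j$ is a module over $C^\infty(\Sigma_j/\Lambda_j)$. The span $\cD_j^0$ of $\{f^2:f\in\cV_j\}$ is $C_c^\infty(\Sigma_j)$ if $\Lambda_j$ is trivial, the space of smooth periodic functions in the periodic case, and all of $\cD_j$ in the scale invariant case.
\end{itemize}
The third fact gives the uniqueness statement in (a).

\begin{proof}[Proof of part (a)]
For $f=\nabla F\in\cV$ put $w_f=\nabla\tau F$. By \eqref{eq:eik} this is well defined, and by polarization
\begin{equation}\label{eq:polar}
w_f\cdot w_g=\tau(f\cdot g).
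\end{equation}

\emph{Step 1: $w_f(x)$ depends on finitely many values of $f$.} Fix $x$. By \eqref{eq:polar} the spaces $E_j=\{w_f(x):f\in\cV_j\}$ are orthogonal, so at most $d$ of them are nonzero. Let $j$ be flexible and $\chi\in C^\infty(\Sigma_j/\Lambda_j)$. Since $w_{\chi f}\cdot w_g=w_f\cdot w_{\chi g}$, the rule $w_f(x)\mapsto w_{\chi f}(x)$ defines a symmetric operator on $E_j$. These operators commute, so $E_j$ is an orthogonal sum of joint eigenspaces. On the $i$th eigenspace the eigenvalue is a unital homomorphism $C^\infty(\Sigma_j/\Lambda_j)\to\R$. As $\Sigma_j/\Lambda_j$ is an interval or a circle, this homomorphism is evaluation at a point $\lambda_i$.

Any $f\in\cV_j$ can be written as $\chi g$ with $g\in\cV_j$ and $g(\lambda_i)\ne0$. So the $i$th component of $w_f(x)$ vanishes whenever $f(\lambda_i)=0$. Hence
\begin{equation}\label{eq:wf}
w_f(x)=\sum_if(\lambda_i)e_i\quad(f\in\cV_j),\qquad
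\tau F(x)=\sum_i|e_i|^2F(\lambda_i)\quad(F\in\cD_j^0),
\end{equation}
with nonzero orthogonal vectors $e_i$. The second formula follows from the first and \eqref{eq:polar}. For rigid $j$ the space $\cV_j$ is finite-dimensional. Altogether there is a finite set $\Sigma_x\subset\Sigma$ such that $w_f(x)$ is a linear function of $f|_{\Sigma_x}$.

Define $\Phi_\gamma(x)=x+w_f(x)$, where $\id+f\in\Gamma^\infty$ agrees with $\gamma$ on $\Sigma_x$. This is the required extension, and it is affine in $\gamma$.

\emph{Step 2: differentiation in a parameter.} Call a family $G_\theta\in\cD$ \emph{regular} if it is smooth in all variables, vanishes outside finitely many fixed $\Sigma_j$, and on each flexible $\Sigma_j$ equals $G_0+\chi_\theta g^2$. Here $g\in\cV_j$ is fixed, and $\chi_\theta$ is a smooth family supported in a fixed compact subset of $\Sigma_j/\Lambda_j$. For a regular family,
\[
(\theta,x)\mapsto\tau G_\theta(x)\ \text{ is }C^1,\qquad\partial_\theta\tau G_\theta=\tau(\partial_\theta G_\theta).
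\]
On rigid factors this holds by finite dimension. On flexible factors the derivative is computed from \eqref{eq:wf}. The joint continuity of both partial derivatives follows from the identity $(\chi g^2)'=(\chi'g+2\chi g')g$ and the bounds $|\tau(\chi g^2)|\le\|\chi\|_\infty|w_g|^2$ and $|w_{\chi g}|\le\|\chi\|_\infty|w_g|$, which also come from \eqref{eq:wf}. All families used below are regular. One takes for $g$ a cutoff function if $\Lambda_j$ is trivial, $g=1$ in the periodic case, and $g(t)=t$ in the scale invariant case.

\emph{Step 3: optimality.} We use the classical calibration argument for the Hamilton--Jacobi equation. Let $\gamma=\id+f\in\Gamma^\infty$ with $f=\nabla F$. For $\theta\in[0,1]$ put
\[
\gamma^\theta=\id+\theta f,\qquad F_\theta=\big(F+\tfrac\theta2|f|^2\big)\circ(\gamma^\theta)^{-1}.
\]
Then $\nabla F_\theta=f\circ(\gamma^\theta)^{-1}$ and $\partial_\theta F_\theta+\frac12|\nabla F_\theta|^2=0$. By Step 2 and \eqref{eq:eik}, $u(\theta,x)=\tau F_\theta(x)$ is a $C^1$ solution of $\partial_\theta u+\frac12|\nabla u|^2=0$. Along any $C^1$ curve $z(\theta)$,
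\begin{equation}\label{eq:calib}
\frac{d}{d\theta}u(\theta,z)=\tfrac12|\dot z|^2-\tfrac12|\dot z-\nabla u(\theta,z)|^2 .
\end{equation}
By Peano's theorem, $\dot z=\nabla u(\theta,z)$ has a maximal solution with $z(0)=x$. By \eqref{eq:calib}, on each compact time interval it minimizes $\int|\dot z|^2$ among curves with the same endpoints. So it has constant velocity, $z(\theta)=x+\theta w_f(x)$. In particular it exists on $[0,1]$ and ends at $\Phi_\gamma(x)$.

Integrating \eqref{eq:calib} along segments gives $u(1,y)-u(0,x)\le\frac12|y-x|^2$, with equality for $y=\Phi_\gamma(x)$. Summing over a cycle shows that $\Phi_\gamma$ is cyclically monotone. This condition involves finitely many points at a time, so it holds for all $\gamma\in\Gamma$.

\emph{Step 4: the group law.} Keep $\gamma\in\Gamma^\infty$ and let $G\in\cD$. By Step 2 and \eqref{eq:polar}, the function $v=\tau(G\circ(\gamma^\theta)^{-1})$ solves $\partial_\theta v+\nabla v\cdot\nabla u=0$. So it is constant along the curves $z(\theta)$ above. Replacing $G$ by $G\circ\gamma$, we obtain
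\begin{equation}\label{eq:transport}
(\tau G)\circ\Phi_\gamma=\tau(G\circ\gamma)\qquad(G\in\cD,\ \gamma\in\Gamma^\infty).
\end{equation}
Let $g=\nabla G$ and $k=g\circ\gamma\in\cV$. Replace $\gamma$ by $\gamma+\varepsilon k$ in \eqref{eq:transport} and differentiate at $\varepsilon=0$. This gives
\[
(w_g\circ\Phi_\gamma)\cdot w_k=\tau(|k|^2)=|w_k|^2.
\]
Applying \eqref{eq:transport} to $|g|^2$ gives $|w_g\circ\Phi_\gamma|^2=|w_k|^2$. The two identities imply $|w_g\circ\Phi_\gamma-w_k|^2=0$, that is,
\begin{equation}\label{eq:equiv}
w_g\circ\Phi_\gamma=w_{g\circ\gamma}.
\end{equation}
For $\eta=\id+g\in\Gamma^\infty$ it follows that $\Phi_\eta\circ\Phi_\gamma=\id+w_f+w_{g\circ\gamma}=\Phi_{\eta\circ\gamma}$. For general $\gamma,\eta\in\Gamma$ and a point $x$, replace $\gamma$ by an element of $\Gamma^\infty$ that agrees with it on $\Sigma_x$, and $\eta$ by one that agrees with it on $\gamma(\Sigma_x)\cup\Sigma_{\Phi_\gamma(x)}$. This shows that $\Phi$ is an action. By Lemma \ref{lem:minty}, its image $\cH_\tau$ is a convex group in $\cG_d$.

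\emph{Step 5: injectivity and closedness.} We claim that for each $y\in\Sigma$ there is a finite set $X_y\subset\R^d$ such that $\Phi_\gamma|_{X_y}$ determines $\gamma(y)$. By orthogonality we may treat each factor separately. For a rigid factor the claim follows from faithfulness and finite dimension. For a flexible factor, faithfulness gives a point $x$ at which \eqref{eq:wf} has a term $(\lambda_1,e_1)$. Write $y=\eta(\lambda_1)$ with $\eta\in\Gamma^\infty$. Then \eqref{eq:equiv} gives $f(y)|e_1|^2=w_f(\Phi_\eta x)\cdot e_1$ for all $f\in\cV$. This proves the claim, and so $\Phi$ is injective.

Let $h\in\overline{\cH_\tau}$. By Lemma \ref{lem:basic}, $h$ agrees with some $\Phi_\eta$ on any given finite set. Define $\gamma(y)=\eta(y)$ for any $\eta$ with $\Phi_\eta=h$ on $X_y$. Then $\gamma$ agrees with an element of $\Gamma$ on each finite set. So its rigid components lie in $\Gamma_j$, and its flexible components are strictly increasing and commute with $\Lambda_j$. They are also onto. Indeed, if $\Phi_\eta=h$ on $h^{-1}(X_y)$, then $y'=\eta^{-1}(y)$ does not depend on $\eta$, and requiring also $\Phi_\eta=h$ on $X_{y'}$ gives $\gamma(y')=y$. Thus $\gamma\in\Gamma$. Finally, choosing $\Phi_\eta=h$ on $\{x\}\cup\bigcup_{y\in\Sigma_x}X_y$ shows that $h(x)=\Phi_\gamma(x)$. Hence $\cH_\tau$ is closed.
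\end{proof}

\begin{proof}[Proof of part (b)]
Take $\Gamma$ and $\Phi$ from Theorem \ref{thm:spectral}. We define $\tau$ on each $\cD_j$.

Let $j$ be rigid, and use the Euclidean structure of $L_j$ on its translations. For $F=c_2|y|^2+c_1\cdot y+c_0$, with $c_1\in L_j$, put $w=\id-P_{K_j}$ and $\tau F=c_2|w|^2+c_1\cdot w+c_0$. Since $\nabla|w|^2=2w$ and $c_1\cdot P_{K_j}$ is constant, $\nabla\tau F=2c_2w+c_1$. So \eqref{eq:eik} holds on $\cD_j$.

Let $j$ be flexible. For $f\in\cV_j$ define $w_f(x)=\sum_if(\lambda_i)e_i$. For small $\varepsilon$, both maps $\id\pm\varepsilon w_f=\Phi_{\id\pm\varepsilon f}$ are gradients of convex functions. So $w_f$ is a Lipschitz gradient field. By Theorem \ref{thm:spectral}(a),
\[
w_f\big(x+\varepsilon w_f(x)\big)=\sum_if\big(\lambda_i+\varepsilon f(\lambda_i)\big)e_i .
\]
Differentiating in $\varepsilon$ gives $Dw_f\,w_f=w_{ff'}$ a.e. As $Dw_f$ is symmetric, $\nabla|w_f|^2=w_{(f^2)'}$ a.e., and hence everywhere, the right side being continuous.

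For $F\in\cD_j^0$ put $\tau F=\sum_i|e_i|^2F(\lambda_i)$. Then $\tau(f^2)=|w_f|^2$, so by linearity $\nabla\tau F=w_{F'}$ for all $F\in\cD^0_j$. Extend $\tau$ linearly to $\cD_j$ by choosing a potential of $w_{F'}$ for each $F$ in a basis of a complement of $\cD_j^0$. Then $|\nabla\tau F|^2=|w_{F'}|^2=\tau(F'^2)$ for all $F\in\cD_j$.

The spaces $E_j(x)$ are orthogonal, so \eqref{eq:eik} holds on $\cD$. By construction $\Phi_{\id+\nabla F}=\id+\nabla\tau F$. The trace is faithful because $\Phi$ is injective, and $\cH=\cH_\tau$ by the uniqueness in (a).
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:local}}
Part (b) is Lemma \ref{lem:split} with $O=\R^d$. For (a) we may assume that $\cH$ is closed. Each function $n_j(x)=\dim E_j(x)$ is lower semicontinuous, and $\sum_jn_j\le d$. So this sum is locally constant on a dense open set. Near a point $x_0$ of that set, every $n_j$ is constant.

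Let $j$ be flexible. The fields $w_f$ are continuous, so any given neighborhood of $\lambda_i(x_0)$ meets the spectrum of $x$ for all $x$ close to $x_0$. As $n_j$ is constant, this accounts for the whole spectrum, and we may label it so that $\lambda_i(x)$ is close to $\lambda_i(x_0)$. If $F\in\cD_j^0$ is supported near $\lambda_i(x_0)$ modulo $\Lambda_j$, then \eqref{eq:wf} gives $\nabla(|e_i|^2F(\lambda_i))=F'(\lambda_i)e_i$ near $x_0$. Taking $F=1$ near $\lambda_i(x_0)$ shows that $|e_i|$ is locally constant. Taking $F(t)=t$ there shows that $|e_i|^2\nabla\lambda_i=e_i=w_{F'}$, which is Lipschitz. Put $s_i=|e_i|\lambda_i$.

Let $j$ be rigid, with $K_j\subset c+L_j^\perp$ and $c\in L_j$. Then
\[
x-P_{K_j}x=(P_{L_j}x-c)+\tfrac12\nabla\delta^2(x),\qquad\delta=\operatorname{dist}(\cdot,K_j+L_j).
\]
Take the orthonormal coordinates of $P_{L_j}x-c$. If $\Gamma_j$ has scalings, the constancy of $n_j$ shows that $\delta$ is either identically zero or positive near $x_0$. In the second case take $\delta$ as well. The functions chosen for all the factors have the required properties. \qed

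\subsubsection{Proof of Theorem \ref{thm:tiles}}
By \eqref{eq:comp} the tile is $\{h\circ\widehat p:h\in\cH\}$, and $h\mapsto h\circ\widehat p$ is a linear isometry from $L^2(p\,dx)$ into $L^2(r\,dx)$. Since $p$ has compact support, we may assume that $\cH$ is closed. The sets $A_j=\{v_j(\gamma_j,\cdot):\gamma_j\in\Gamma_j\}$ are mutually orthogonal in $L^2(p\,dx)$ and contain $0$, and the $\gamma_j$ can be chosen independently. So the closure of $\cH-\id$ is the $\ell^2$ product of the closures $\overline{A_j}$. For rigid $j$, the description of $\overline{A_j}$ follows from Theorem \ref{thm:spectral}(b).

Let $j$ be flexible. Take the $\lambda_i$ in the fundamental domain $\Sigma_j$, $[0,1)$ or $[1,q)$ of $\Lambda_j$, and put
\[
\nu=\int\sum_i|e_i(x)|^2\,\delta_{\lambda_i(x)}\,p(x)\,dx .
\]
The integrand is measurable because the functions $\tau F$ in \eqref{eq:wf} are continuous. By Theorem \ref{thm:spectral}(a), $A_j$ is affinely isometric to $\Gamma_j$ with the distance of $L^2(\nu)$.

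The measure $\nu$ has finite mass and finite second moment. If $\Lambda_j$ is nontrivial, take $F=1$ or $F=t^2$ in \eqref{eq:wf}. If it is trivial, each constant $c\in\Sigma_j$ is a pointwise limit of elements of $\Gamma_j$. So $x\mapsto x+\sum_i(c-\lambda_i)e_i$ is monotone, and it is locally bounded by \eqref{eq:bound}. Thus $\int(t-c)^2d\nu<\infty$, and two values of $c$ give the claim.

Next, $\nu$ has no atoms. Let $N_t$ be the set of points whose spectrum contains $t$. Each point lies in at most $d$ of these sets, with $t$ taken modulo $\Lambda_j$. So all but countably many of them are Lebesgue null. The Lipschitz maps $\Phi_\gamma$, $\gamma\in\Gamma^\infty$, permute them transitively, so all of them are null.

If $\nu=0$, the factor is a point. Otherwise, compose with the quantile function of the normalized measure $\nu$. Up to a constant factor this is an isometry of $L^2(\nu)$ onto $L^2(0,1)$, and it maps $\Gamma_j$ into the closed set $Q$. Conversely, bounded elements are dense in $Q$, and each of them is the image of a nondecreasing map $\Sigma_j\to\overline{\Sigma_j}$ that commutes with $\Lambda_j$. Away from its countably many jumps, such a map is a pointwise limit of piecewise linear elements of $\Gamma_j$ with a common bound $C(1+|t|)$. By dominated convergence the image of $\Gamma_j$ is dense in $Q$. \qed

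\section{Summary and open questions}\label{sec:end}

\subsection{List of contributions}
We have listed the closed convex groups on the line. In every dimension we have shown that each closed convex group of optimal transport maps is a product of primitive groups acting by a spectral calculus, and that these actions are characterized by the identity \eqref{eq:eik}. We have also determined, up to isometry, the closures of the convex classes that such groups generate in the transform domain.

\subsection{Open questions}
\begin{enumerate}
\item Corollary \ref{cor:local} describes traces locally on a dense open set. We have not given a global geometric parametrization of all traces for $d\ge2$. Is there one, at least in the plane?
\item Our classification is up to closure in the locally uniform topology. Which convex groups are closed in the $C^k$ topology, where conditions such as $h(0)=0$, $h'(0)=1$ survive?
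\item Following \cite{ALR}, we have assumed that the deformations are themselves optimal transport maps. Which other convex groups of homeomorphisms satisfy \eqref{eq:comp} for some template and some reference?
\end{enumerate}

\end{document}
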